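\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bX}{\boldsymbol{X}}

\title{A short proof of the Wasserstein bound for the maximum likelihood estimator from $m$-dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasiou (2016) bounded the Wasserstein distance between the standard normal distribution and the distribution of the scaled Maximum Likelihood Estimator (MLE) from $m$-dependent observations. We give a short proof of this bound which quotes no result from Stein's method. The analytic estimate on which the bound rests is reduced to the fact that a product of two non-negative non-decreasing functions is non-decreasing. Two identities complete the argument. One of the six terms of the original bound disappears, and third moments replace fourth moments.
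\end{abstract}

{\it Key words}: Maximum likelihood estimator; $m$-dependence; Wasserstein distance; Stein's method; monotonicity

\section{Introduction}
\label{sec:intro}

The normal approximation of the MLE goes back to \citet{Fisher}. For independent observations, explicit error bounds are given by \citet{AR}, \citet{AL} and \citet{AG}, while \citet{BF} treat general M-estimators. For $m$-dependent observations, a bound is given in Theorem 2.1 of \citet{A16}, and the purpose of this paper is to prove that theorem more simply. Throughout, $Z\sim{\rm N}(0,1)$, $\|F\|_p=(\E|F|^p)^{1/p}$, and the Wasserstein distance is
\[
d_W(F,G)=\sup_{h\in H_W}\left|\E[h(F)]-\E[h(G)]\right|,
\]
where $H_W$ is the class of $1$-Lipschitz functions from $\mathbb{R}$ to $\mathbb{R}$.

The original proof uses the method of \citet{Stein72} and has three layers. Taylor expansions reduce the MLE to the score. The score is handled by quoting a normal approximation theorem for locally dependent sums \citep[p.~134]{CGS}. That theorem in turn quotes Stein's bound on the second derivative of the solution of the Stein equation (\citealp[Lemma II.3]{Stein86}; \citealp[Lemma 2.4]{CGS}).

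The analytic work lies in the last layer. Its standard proof represents the second derivative by integrals of $h'$ against Gaussian kernels, finds the signs of the kernels from inequalities for the Mills ratio, and evaluates their total mass. \citet{Daly} combines such a representation with stochastic comparisons to treat higher derivatives; see also \citet{LU}, and \citet{RS} for a recent account. The easier iterative argument of \citet{DGV} gives the constant $4$ instead of $2$, which would double the corresponding terms of the bound.

The main simplification in this paper is the following proof of Stein's bound. It gives the constant $2$ with no formula for the second derivative, no Mills ratio inequality and no use of $h'$.

\begin{Lemma}
\label{lem}
For each $h\in H_W$ there is a differentiable $g:\mathbb{R}\to\mathbb{R}$ such that, for all $x,y\in\mathbb{R}$,
\[
xg(x)-g'(x)=h(x)-\E[h(Z)],\qquad |g'(x)-g'(y)|\le 2|x-y|.
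\]
\end{Lemma}

\begin{proof}
We may assume that $\E[h(Z)]=0$. For any Lipschitz $u$ with $\E[u(Z)]=0$, put
\[
g_u(x)=e^{x^2/2}\int_x^\infty u(t)e^{-t^2/2}\,\dd t,
\qquad\text{so that}\qquad g_u'(x)=xg_u(x)-u(x).
\]
It is therefore enough to show that $x\mapsto xg_h(x)$ is $1$-Lipschitz. For $x>0$, substituting $t=x+r/x$ in $\int_x^\infty e^{-t^2/2}\,\dd t$ gives
\begin{equation}
\label{product}
xg_u(x)=\left(\int_0^\infty e^{-r-r^2/(2x^2)}\,\dd r\right)\E[u(Z)\mid Z>x].
\end{equation}
The first factor is positive and increases with $x$. If $u$ is non-decreasing, then the second factor is non-decreasing in $x$ and is at least $\E[u(Z)]=0$, because raising the threshold discards the smallest values of $u(Z)$. For such $u$, the product \eqref{product} is thus non-decreasing.

Take $u(t)=t\pm h(t)$. These two functions are non-decreasing, and $g_u=1\pm g_h$. Hence both functions $x\pm xg_h(x)$ are non-decreasing for $x>0$, which says that $xg_h(x)$ is $1$-Lipschitz on $[0,\infty)$. The same holds on $(-\infty,0]$ by reflection: for $\tilde h(t)=h(-t)$, the condition $\E[h(Z)]=0$ gives $xg_{\tilde h}(x)=(-x)g_h(-x)$.
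\end{proof}

The ingredients of this proof have precedents. For indicators of half-lines, the monotonicity of $xg_u(x)$ is classical \citep[Lemma 2.3]{CGS}, and \citet{ERS} bound the solution itself by comparing $h$ with a monotone function. \citet{Dobler} deduces the Lipschitz continuity of $xg_h(x)$ from Stein's bound, which is the reverse of the order followed here. The inequality in Lemma \ref{lem} is Stein's; it is the derivation from \eqref{product} that we have not seen elsewhere.

We now fix the statistical notation, following \citet{A16}. The observations $\bX=(X_1,\ldots,X_n)$ are $m$-dependent, meaning that $(X_j)_{j\le i}$ is independent of $(X_j)_{j>i+m}$ for every $i$. The log-likelihood is
\begin{equation}
\label{loglik}
l(\theta;\boldsymbol{x})=\sum_{i=1}^n\log f(x_i\mid x_{i-1},\ldots,x_{i-m};\theta),
\end{equation}
where $f$ denotes a conditional density or mass function, and variables with index below $1$ are omitted. Derivatives of $l$ are with respect to $\theta\in\Theta\subset\mathbb{R}$, and expectations are taken under the true value $\theta_0$. The MLE is written $\hat\theta_n(\bX)$. It is understood that $\Theta$ is an interval and that $l'(\hat\theta_n(\bX);\bX)=0$, the latter being automatic when $\Theta$ is open. The opening Taylor expansion of the original proof uses the same two conventions.

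Section \ref{sec:general} states and proves the general bound and specialises it to independent observations. Section \ref{sec:example} revisits the $1$-dependent normal example of \citet{A16}.

\section{The general bound}
\label{sec:general}

For $1\le i\le n$, define the neighbourhoods
\[
A_i=\{1\le j\le n:|j-i|\le 2m\},\qquad B_i=\{1\le j\le n:|j-i|\le 4m\}.
\]
The assumptions of \citet{A16} are the following.
\begin{itemize}[leftmargin=0.7in]
\item[(A.D.1)] The derivative $l^{(3)}$ exists, and $S_d(n):=\sup|l^{(3)}(\theta;\boldsymbol{x})|<\infty$, the supremum being over $\theta\in\Theta$ and over $\boldsymbol{x}$ in the support of $\bX$.
\item[(A.D.2)] Each $\tilde\xi_i:=\frac{\dd}{\dd\theta}\log f(X_i\mid X_{i-1},\ldots,X_{i-m};\theta)\big|_{\theta=\theta_0}$ has mean zero.
\item[(A.D.3)] $\sqrt n\,\E[\hat\theta_n(\bX)-\theta_0]\to0$ as $n\to\infty$.
\item[(A.D.4)] The limit $i_2(\theta_0):=\lim_{n\to\infty}\big(n\Var[\hat\theta_n(\bX)]\big)^{-1}$ exists and is positive.
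\end{itemize}
We abbreviate
\[
D=\hat\theta_n(\bX)-\theta_0,\qquad c=\sqrt{n\,i_2(\theta_0)},\qquad
s=\sqrt{\Var[l'(\theta_0;\bX)]},\qquad \xi_i=\frac{\sqrt n\,\tilde\xi_i}{s}.
\]

\begin{Theorem}
\label{thm}
Let $X_1,\ldots,X_n$ be $m$-dependent and identically distributed, with a unique MLE, and let (A.D.1)--(A.D.4) hold. Suppose that $s>0$ and that $\alpha:=s/\sqrt{\Var[\hat\theta_n(\bX)]}$ is finite and non-zero. Put
\begin{align*}
Q_p&=\frac{2}{n^{3/2}}\sum_{i=1}^n\sum_{j\in A_i}\sum_{k\in B_i}\|\xi_i\|_p\|\xi_j\|_p\|\xi_k\|_p,\\
R&=\left|\frac{cs}{\alpha}-1\right|+\frac{c\,S_d(n)}{2\alpha}\,\E[D^2]
+\frac{c}{\alpha}\,\|D\|_2\,\|l''(\theta_0;\bX)+\alpha\|_2 .
\end{align*}
Then
\begin{equation}
\label{main}
d_W\left(\sqrt{n\,i_2(\theta_0)}\left(\hat\theta_n(\bX)-\theta_0\right),Z\right)\le Q_3+Q_2+R.
\end{equation}
In particular, the distance is at most
\begin{equation}
\label{original}
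Q_4+Q_2+\frac{1}{n^{3/2}}\sum_{i=1}^n|A_i|\sum_{j\in A_i}\|\xi_i\|_2\|\xi_j\|_4^2+R,
\end{equation}
which is the bound in Theorem 2.1 of \citet{A16}.
\end{Theorem}

\begin{proof}
Since $Q_3\le Q_4$, only \eqref{main} needs proof. We may assume that every $\|\xi_i\|_3$ is finite, as otherwise $Q_3=\infty$. Let $Y_i=\xi_i/\sqrt n$ and $W=\sum_{i=1}^nY_i=l'(\theta_0;\bX)/s$, so that $\E[Y_i]=0$ and $\E[W^2]=1$. By the definition of $d_W$,
\begin{equation}
\label{split}
d_W(cD,Z)\le d_W(W,Z)+\E|cD-W|.
\end{equation}

\noindent\textbf{Step 1: Bound for $d_W(W,Z)$.}
Put $\eta_i=\sum_{j\in A_i}Y_j$ and $\tau_i=\sum_{k\in B_i}Y_k$. For $a\le b$, the families $(Y_j)_{j<a-2m}$, $(Y_j)_{a\le j\le b}$ and $(Y_j)_{j>b+2m}$ are functions of blocks of observations at distance greater than $m$ from each other. By $m$-dependence, applied at each of the two gaps, they are mutually independent. Thus $Y_i$ is independent of $W-\eta_i$, and $Y_i\eta_i$ is independent of $W-\tau_i$. In particular, the numbers $\gamma_i=\E[Y_i\eta_i]=\E[Y_iW]$ add up to $1$.

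Fix $h\in H_W$ and take $g$ from Lemma \ref{lem}. As $g'$ grows at most linearly and $g$ at most quadratically, all the expectations below exist. Independence gives
\[
\E[Y_ig(W-\eta_i)]=0,\qquad \E[Y_i\eta_ig'(W-\tau_i)]=\gamma_i\E[g'(W-\tau_i)].
\]
Since $g(W)-g(W-\eta_i)=\eta_i\int_0^1g'(W-t\eta_i)\,\dd t$, it follows that
\begin{align}
\E[Wg(W)-g'(W)]
&=\sum_{i=1}^n\int_0^1\E\big[Y_i\eta_i\{g'(W-t\eta_i)-g'(W-\tau_i)\}\big]\,\dd t\nonumber\\
&\quad+\sum_{i=1}^n\gamma_i\,\E[g'(W-\tau_i)-g'(W)].\label{identity}
\end{align}
The left-hand side equals $\E[h(W)]-\E[h(Z)]$, and $g'$ is $2$-Lipschitz. Hence
\begin{equation}
\label{score}
d_W(W,Z)\le2\sum_{i=1}^n\int_0^1\E|Y_i\eta_i(\tau_i-t\eta_i)|\,\dd t+2\sum_{i=1}^n|\gamma_i|\,\E|\tau_i|.
\end{equation}
Because $A_i\subset B_i$, we have $|\tau_i-t\eta_i|\le\sum_{k\in B_i}|Y_k|$ for $0\le t\le1$. By H\"older's inequality,
\[
\E|Y_iY_jY_k|\le\|Y_i\|_3\|Y_j\|_3\|Y_k\|_3,\qquad
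\E|Y_iY_j|\,\E|Y_k|\le\|Y_i\|_2\|Y_j\|_2\|Y_k\|_2,
\]
so the two terms in \eqref{score} are at most $Q_3$ and $Q_2$, respectively.

\medskip
\noindent\textbf{Step 2: Bound for $\E|cD-W|$.}
Write $l'$ and $l''$ for the derivatives at $(\theta_0;\bX)$. Since $l'=sW$,
\[
cD-W=\left(\frac{cs}{\alpha}-1\right)W-\frac{c}{\alpha}\,(l'+Dl'')+\frac{c}{\alpha}\,D\,(l''+\alpha).
\]
The score vanishes at the MLE, so Taylor's theorem and (A.D.1) give $|l'+Dl''|\le S_d(n)D^2/2$. Using $\E|W|\le1$ for the first term and the Cauchy--Schwarz inequality for the third, we obtain $\E|cD-W|\le R$. With \eqref{split} and Step 1, this proves \eqref{main}.
\end{proof}

\begin{Remark}
Step 1 is a compact form of the decomposition argument of \citet{BKR}, and Step 2 uses the expansion of the likelihood equation in \citet{A16}. The third term of \eqref{original} is a separate Taylor remainder for $g$. It does not arise in \eqref{identity}, where every value of $g'$ is compared directly with $g'(W-\tau_i)$. Inequality \eqref{split} replaces the two Taylor expansions of the test function in the original proof.
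\end{Remark}

\begin{Remark}
\label{rem:scope}
The proof works for any constants $c,\alpha>0$, and it uses neither (A.D.3) nor the equality of the marginal distributions. Nor does it require \eqref{loglik} to be the logarithm of the true joint density, provided that $\hat\theta_n(\bX)$ is a zero of its derivative.
\end{Remark}

For independent observations, \eqref{score} can be evaluated directly.

\begin{Corollary}
\label{cor:iid}
Under the assumptions of Theorem \ref{thm} with $m=0$,
\[
d_W\left(\sqrt{n\,i_2(\theta_0)}\left(\hat\theta_n(\bX)-\theta_0\right),Z\right)\le\frac{2+\E|\xi_1|^3}{\sqrt n}+R.
\]
\end{Corollary}

\begin{proof}
Here $\eta_i=\tau_i=Y_i$ and $\E[\xi_1^2]=1$. The right-hand side of \eqref{score} therefore equals $(\E|\xi_1|^3+2\E|\xi_1|)/\sqrt n$, and $\E|\xi_1|\le1$. Now use \eqref{split} and Step 2.
\end{proof}

\begin{Remark}
Corollary 2.1 of \citet{A16} has the larger first term $5\E|\xi_1|^3/\sqrt n$. The first term above is the one known from arguments designed for independent observations; see \citet[Theorem 3.2]{AG}.
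\end{Remark}

\section{Example: 1-dependent normal random variables}
\label{sec:example}

Let $k\ge1$ and $n\ge3$ be integers, and let $U_0,\ldots,U_{nk}$ be independent ${\rm N}(\theta,\sigma^2)$ variables with $\sigma^2$ known. The overlapping block sums $S_j=\sum_{r=(j-1)k}^{jk}U_r$, $1\le j\le n$, are $1$-dependent. As in \citet{A16}, form $l$ from \eqref{loglik} with $m=1$. The sequence $\boldsymbol{S}=(S_1,\ldots,S_n)$ is not Markov, so $l$ is a pseudo-log-likelihood, which is allowed by Remark \ref{rem:scope}. With $\bar S_i=S_i-(k+1)\theta_0$, the conditional normal densities give
\begin{equation}
\label{exscore}
\tilde\xi_1=\frac{\bar S_1}{\sigma^2},\qquad
\tilde\xi_i=\frac{(k+1)\bar S_i-\bar S_{i-1}}{(k+2)\sigma^2}\quad(i\ge2),
\end{equation}
and $l$ is maximised at
\[
\hat\theta_n(\boldsymbol{S})=\frac{k\sum_{i=1}^nS_i+S_1+S_n}{(nk+2)(k+1)}.
\]

\begin{Corollary}
Let $v=nk^2(k+3)+2k^2+10k+2$. Then $i_2(\theta_0)=\frac{(k+1)^2}{(k+3)\sigma^2}$ and
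\begin{align*}
&d_W\left(\sqrt{n\,i_2(\theta_0)}\left(\hat\theta_n(\boldsymbol{S})-\theta_0\right),Z\right)\\
&\quad\le234\left[\frac{(k+1)(k+2)}{v}\right]^{3/2}\left\{(n-1)k^{3/2}+(k+2)^{3/2}\right\}
+\left|\frac{1}{nk+2}\sqrt{\frac{nv}{k+3}}-1\right|.
\end{align*}
\end{Corollary}

\begin{Remark}
The corresponding leading constant in \citet{A16} is $339$. The estimator here is exactly normal, so the example serves only to compare the two general bounds.
\end{Remark}

\begin{proof}
Each $S_i$ has variance $(k+1)\sigma^2$, and adjacent sums have covariance $\sigma^2$. Hence $k\sum_iS_i+S_1+S_n$ has variance $v\sigma^2$, and
\[
s^2=\frac{v}{(k+2)^2\sigma^2},\qquad
\Var[\hat\theta_n(\boldsymbol{S})]=\frac{v\sigma^2}{(nk+2)^2(k+1)^2}.
\]
This gives (A.D.4) with the stated $i_2(\theta_0)$. The variables in \eqref{exscore} are centred, the estimator is unbiased and $l$ is quadratic, so (A.D.1)--(A.D.3) hold with $S_d(n)=0$. As $l''$ is a negative constant and $D=-l'/l''$, we have $\alpha=-l''$. Thus $R=|cs/\alpha-1|$, which is the last term of the assertion.

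In the triple sum defining $Q_2$, each index occupies each position at most $5\cdot9=45$ times. The inequality $xyz\le(x^3+y^3+z^3)/3$ for $x,y,z\ge0$ then gives $Q_2\le90\sum_i\|Y_i\|_2^3$. The $Y_i$ are centred normal variables, so $Q_3=\sqrt{8/\pi}\,Q_2$. Finally, by \eqref{exscore},
\[
\|Y_1\|_2^2=\frac{(k+1)(k+2)^2}{v},\qquad
\|Y_i\|_2^2=\frac{k(k+1)(k+2)}{v}\quad(i\ge2).
\]
Since $90(1+\sqrt{8/\pi})<234$, the assertion follows from \eqref{main}.
\end{proof}

\noindent\textbf{\textit{Remarks}} The order of the observations enters the proof of Theorem \ref{thm} only through the two independence statements at the start of Step 1. The bound therefore holds for any neighbourhoods with $i\in A_i\subset B_i$ for which those statements are true, such as those given by a dependency graph for the $Y_i$. The proof of Lemma \ref{lem} does rely on the order of the real line, and we make no claim for vector parameters.

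\end{document}
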